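# Local Pruning Suffices: A Sharp Local-to-Global Theorem for Proximity Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case guarantees of pruning-based proximity graphs, such as Vamana and the $\alpha$-convergent graph ($\alpha$-CG) of Li, Yan, and Lu, require every point to be pruned against the entire dataset. Practical indexes prune only local candidates and have no such guarantees. We determine exactly when local pruning is enough.

Suppose that, in a strongly connected graph, every point within $h$ hops of a vertex is kept or pruned by that vertex with parameter $\alpha$, and is found by greedy routing from it. We prove that, in every metric space, the pruning rule then holds for *all* pairs of points with a somewhat smaller parameter, provided that $\alpha$ is at least an explicit threshold $\alpha_h$. Here $\alpha_2=2+2\sqrt2$, $\alpha_3=3$, and $\alpha_h=1+(\ln h+O(1))/h$. Both the threshold and the resulting convergence rate are optimal for every $h$. Below the threshold, beam search can miss a data point even with a queue of size $n-O(1)$.

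Consequently, iterated local pruning that forwards its rejected candidates has no bad fixed point above the threshold. A neighbor-of-neighbor procedure obtains the exact and approximate search guarantees of the $\alpha$-CG from any sparse connected seed graph in $O(n\log^4\Delta)$ time, for constant doubling dimension and pruning parameters, where $\Delta$ is the aspect ratio. The same procedure merges, updates, and verifies indexes.

## 1 Introduction

In nearest neighbor (NN) search, we preprocess a set $P$ of $n$ points from a metric space $(\mathcal X,\delta)$ in order to find, for a query $q$, the closest point $v^*\in P$. A $c$-approximate nearest neighbor ($c$-ANN) is a point of $P$ within distance $c\cdot\delta(q,v^*)$ of $q$.

Many of the most successful indexes for this problem are *proximity graphs* (PGs) [2, 4, 5]. A PG is a directed graph on $P$ that is searched by walking toward the query. Its edges are usually chosen by a *pruning rule*: each point $p$ examines a set of candidates and discards those that are already well represented by a chosen out-neighbor.

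### 1.1 Existing Constructions and Their Limitations

Li, Yan, and Lu [1] proposed the following rule, with parameters $\alpha>1$ and $\tau$. An out-neighbor $v$ of $p$ *prunes* a candidate $w$ if

$$\delta(p,w)>\alpha\,\delta(v,w)+(\alpha+1)\tau. \tag{1}$$

The case $\tau=0$ is the rule of Vamana [2], analyzed by Indyk and Xu [3]. Applying (1) with all of $P$ as candidates produces the $\alpha$-CG. On this graph, greedy routing finds the exact NN in logarithmically many hops if $\delta(q,v^*)\le\tau$, and an ANN otherwise. The construction takes $\Omega(n^2)$ time.

The index evaluated in [1] is therefore a different graph, the $\alpha$-CNG. It applies (1) to a small candidate set found by exploring a base graph, and then restores connectivity. NSG [4] and the fast version of Vamana make a similar compromise. The proofs do not carry over, because they apply the rule to the pair $(p,v^*)$, and $v^*$ may never have been a candidate of $p$. Indyk and Xu [3] gave low-dimensional inputs on which several such implementations empirically need linear query time. For the local construction RNN-Descent, Ono and Matsui [7] report that the updates tend to stall in poor local optima.

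PGs with guarantees can be built in near-linear time from a hierarchy of nets or a greedy permutation [8, 9]. These methods derive correctness from a global structure. They do not tell us whether a graph produced by local pruning is correct.

**Table 1: PG constructions, for constant doubling dimension and parameters.**

| Method | Source of candidates | Worst-case accuracy | Construction time |
|---|---|---|---|
| $\alpha$-CG [1] | all of $P$ | exact within $\tau$, otherwise ANN | $\Omega(n^2)$ |
| $\alpha$-CNG [1], NSG [4], fast Vamana [2] | graph search | none known | empirically fast |
| RNN-Descent [7] | neighbors, forwarded candidates | none known | empirically fast |
| Lu and Tao [8] | global net hierarchy | $(1+\epsilon)$-ANN | $n\,\mathrm{polylog}(n\Delta)$ |
| **This paper** | neighbors of neighbors, forwarded candidates | exact within $\tau$, otherwise ANN | $O(n\log^4\Delta)$ |

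**Motivation.** The passage from the $\alpha$-CG to the $\alpha$-CNG suggests a structural question. *If a connected graph obeys the pruning rule locally, must it obey the rule globally?* Here "locally" has to refer to hops in the graph, since a construction does not yet know which points are close in the metric. The difficulty is that two nearly identical points may be many hops apart, so that no vertex ever compares them.

### 1.2 Our Contributions

**A local-to-global theorem.** For an integer $h\ge2$, define

$$f_h(A)=\frac{A^h+1}{A^{h-1}-1}\quad(A>1),\qquad \alpha_h=\min_{A>1}f_h(A). \tag{2}$$

For $\alpha\ge\alpha_h$, let $A_h(\alpha)$ be the largest solution of $f_h(A)=\alpha$.

Consider a strongly connected graph in which each vertex keeps or prunes, and can route to, every point within $h$ hops. Theorem 1 shows that the pruning rule then holds for all pairs with parameter $A_h(\alpha)$. For example, checking two hops with parameters $(5,\tau)$ gives the global property with parameters $(3,3\tau/4)$. The theorem assumes nothing about the dimension, the distribution of the data, or how the graph was built.

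**Matching lower bounds.** Theorem 2 shows that $A_h(\alpha)$ cannot be increased for any $h$ and $\alpha$. It also shows that no approximation guarantee survives when $\alpha<\alpha_h$. The transition is discontinuous: for $h=2$, the guaranteed rate jumps from nothing to $1+\sqrt2$ at $\alpha=2+2\sqrt2$. For $\alpha=1+\eta$ with small $\eta$, the necessary and sufficient radius is $h=\Theta(\eta^{-1}\log\eta^{-1})$, even in Euclidean space.

**Local algorithms with guarantees.** Suppose that the pruning procedure of [1] is iterated on $h$-hop candidates, with rejected candidates forwarded as in [7]. For $\alpha\ge\alpha_h$, it always stabilizes at a correct graph (Theorem 3). A variant that never evicts an edge finishes in near-linear time (Theorem 4). It also supports insertions, merges, and random deletions in polylogarithmic expected amortized time (Theorem 5). Finally, the guarantee of a given bounded-degree index can be verified in near-linear time, up to a factor $1+\eta$ in $\alpha$ (Theorem 6).

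These results are theoretical. They do not certify the one-pass $\alpha$-CNG at its experimental settings, and our construction is not faster than that of [8].

## 2 Preliminaries

### 2.1 Problem Setting and Basic Notations

We scale the metric so that distances between distinct points of $P$ lie in $[1,\Delta]$, where $\Delta\ge2$. Throughout, $\alpha>1$ and $0\le\tau\le\Delta$. A distance computation takes constant time, and $h$ is treated as a constant in running times. We write

$$\theta=1/\alpha,\qquad F(x)=\theta+(1+\theta)x^h-x.$$

A direct calculation gives

$$f_h(A)-\alpha=\frac{\alpha A^h}{A^{h-1}-1}\,F(1/A).$$

Both $F(0)$ and $F(1)$ are positive. Hence:

- if $\alpha<\alpha_h$, then $F>0$ on $[0,1]$;
- if $\alpha\ge\alpha_h$, then $1/A_h(\alpha)$ is the smallest root of $F$ in $[0,1]$.

Since $f_2(A)=A+1+\frac2{A-1}$ and $f_3(A)=A+\frac1{A-1}$, we have $\alpha_2=2+2\sqrt2$ and $\alpha_3=3$. In general,

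$$\ln f_h(e^t)=t+\ln(1+e^{-ht})-\ln(1-e^{-(h-1)t}).$$

This is at least $t+e^{-(h-1)t}\ge\frac{1+\ln(h-1)}{h-1}$, and it equals $t+O(1/h)$ at $t=\frac{\ln h}{h-1}$. Thus $\alpha_h=1+(\ln h+O(1))/h$.

### 2.2 Proximity Graphs

Let $N^+(p)$ be the set of out-neighbors of $p$. *Greedy routing* repeatedly moves to an out-neighbor closest to the query, as long as this strictly decreases the distance. *Beam search* with queue size $L$ retains the $L$ closest points seen so far. It expands the closest unexpanded point among them until none remains.

**Definition 1 (Convergent graph).** An ordered pair $(p,w)$ of distinct points is *covered* if $w\in N^+(p)$ or some $v\in N^+(p)$ satisfies (1). A graph is *$(\alpha,\tau)$-convergent* if every such pair is covered.

The property is preserved when $\alpha$ or $\tau$ decreases. It is the only property of the $\alpha$-CG used in the following bounds.

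**Lemma 1 ([1, Section 3], [3, Theorem 3.4]).** *On an $(\alpha,\tau)$-convergent graph, greedy routing from any entry point has these guarantees.*

- *If $\delta(q,v^*)\le\tau$, it finds an exact NN in $O(1+\log_\alpha\Delta)$ hops.*
- *For every $q$ and small $\epsilon>0$, it reaches an $(\frac{\alpha+1}{\alpha-1}+\epsilon)$-ANN in $O(\log_\alpha\frac{\Delta}{(\alpha-1)\epsilon})$ hops.*

### 2.3 Doubling Dimension

The set $P$ has doubling dimension at most $d$ if every ball in $P$ can be covered by $2^d$ balls of half the radius. In that case, for $r\le R$, a ball of radius $R$ contains $O((R/r)^d)$ points of $P$ with pairwise distances at least $r$. Our asymptotic notation hides factors that depend only on $d$. We use the dimension only to bound degrees and running times.

The next lemma is the ring argument of [1, 3]. We need it for candidates that arrive in any order.

**Lemma 2.** *Suppose $N^+(p)$ can be ordered so that no point is pruned by an earlier one. Then $|N^+(p)|\le D$, where $D=O((\alpha\tau)^d+\alpha^d\log\Delta)$.*

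*Proof.* Let $R_0=\max\{1,2(\alpha+1)\tau\}$. Only $O(R_0^d)$ points lie within distance $R_0$ of $p$. The others lie in $O(\log\Delta)$ rings $R<\delta(p,\cdot)\le2R$ with $R\ge R_0$. If $v$ precedes $w$ in one ring, the failure of (1) gives

$$\delta(v,w)\ge\frac{R-(\alpha+1)\tau}{\alpha}\ge\frac R{2\alpha}.$$

Each ring therefore holds $O(\alpha^d)$ out-neighbors. ∎

## 3 Locally Convergent Graphs

### 3.1 A Local Condition

A path $x_0,x_1,\dots,x_k=w$ is *descending* if $\delta(x_i,w)$ strictly decreases with $i$.

**Definition 2 (Local convergence).** A pair $(p,w)$ of distinct points is *$h$-local* if some walk of at most $h$ edges leads from $p$ to $w$. It is *settled* if there is a descending path from $p$ to $w$ whose second vertex $v$ equals $w$ or satisfies (1). A graph is *$h$-locally $(\alpha,\tau)$-convergent* if every $h$-local pair is settled.

If $(p,w)$ is covered and greedy routing from $p$ finds $w$, then $(p,w)$ is settled, because the first greedy step is at least as close to $w$ as any other out-neighbor. In particular, every $(\alpha,\tau)$-convergent graph is strongly connected and $h$-locally convergent. We prove a converse.

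### 3.2 Theoretical Analysis

**Theorem 1.** *Let $h\ge2$ and $\alpha\ge\alpha_h$. Set*

$$A=A_h(\alpha),\qquad \tau'=\frac{(\alpha+1)(A-1)}{(\alpha-1)(A+1)}\,\tau.$$

*Every strongly connected, $h$-locally $(\alpha,\tau)$-convergent graph on a finite metric space is $(A,\tau')$-convergent.*

We first absorb $\tau$ into the metric. We then define a substitute for the distance to a target that has no local minimum other than the target. Finally, we show that this substitute decreases geometrically.

#### 3.2.1 Removing the Additive Term

Let $c=(\alpha+1)\tau/(\alpha-1)$. Define $\hat\delta(x,y)=\delta(x,y)+c$ for $x\ne y$, and $\hat\delta(x,x)=0$. This is a metric with the same descending paths as $\delta$. For distinct $p,v,w$, inequality (1) is equivalent to

$$\hat\delta(v,w)<\theta\,\hat\delta(p,w). \tag{3}$$

Inequality (3) also holds when $v=w\ne p$. It therefore holds for the second vertex of every path that settles $(p,w)$.

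#### 3.2.2 A Potential Function

Write $x\leadsto y$ if $x\ne y$ and there is a descending path from $x$ to $y$. Fix a target $u\in P$, and define

$$g(p)=\min\Big\{\sum_{i=1}^k\hat\delta(w_{i-1},w_i)\ :\ k\ge0,\ p=w_0\leadsto w_1\leadsto\cdots\leadsto w_k=u\Big\}.$$

Each descending path is charged only the distance between its endpoints. Every edge is a descending path, so strong connectivity makes $g$ finite. The minimum is attained, since repeated vertices can be removed from a chain.

**Lemma 3.** *We have $g(u)=0$, and:*

1. *$\hat\delta(p,u)\le g(p)$ for every $p$;*
2. *$g(v)\le\hat\delta(v,w)+g(w)$ whenever $v=w$ or $v\leadsto w$;*
3. *every $p\ne u$ has an out-neighbor $v$ with $g(v)<g(p)$.*

*Proof.* Part 1 is the triangle inequality. Part 2 follows by prepending $v$ to an optimal chain for $w$.

For part 3, take an optimal chain for $p$, and let $v$ be the second vertex of a descending path from $p$ to $w_1$. Then $v=w_1$ or $v\leadsto w_1$, so

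$$g(v)\le\hat\delta(v,w_1)+g(w_1)<\hat\delta(p,w_1)+g(w_1)=g(p).\qquad∎$$

#### 3.2.3 Convergence Rate

Let $\beta=1/A$. For $p\ne u$, let $\pi(p)$ be an out-neighbor of $p$ that minimizes $g$. Set $\pi(u)=u$.

**Lemma 4.** *Every $p\ne u$ satisfies $g(\pi(p))<\beta\,\hat\delta(p,u)$.*

*Proof.* We use induction over the points in increasing order of $g$. Let $p_i=\pi^i(p)$. By Lemma 3(3), $g(p_i)<g(p)$ for all $i\ge1$. The induction hypothesis and Lemma 3(1) give $g(p_{i+1})\le\beta g(p_i)$ for $i\ge1$. This also holds when $p_i=u$. Hence $w=p_h$ satisfies

$$g(w)\le\beta^{h-1}g(p_1). \tag{4}$$

Since $g(w)<g(p)$, we have $w\ne p$. The pair $(p,w)$ is thus $h$-local, and so it is settled. Let $v$ be the second vertex of a path that settles it. Then

$$
\begin{aligned}
g(p_1)\le g(v)&\le\hat\delta(v,w)+g(w) &&\text{(Lemma 3(2))}\\
&<\theta\,\hat\delta(p,w)+g(w) &&\text{(by (3))}\\
&\le\theta\,\hat\delta(p,u)+(1+\theta)g(w) &&\text{(triangle inequality, Lemma 3(1))}\\
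&\le\theta\,\hat\delta(p,u)+(1+\theta)\beta^{h-1}g(p_1) &&\text{(by (4)).}
\end{aligned}
$$

The equation $F(\beta)=0$ says that $1-(1+\theta)\beta^{h-1}=\theta/\beta$. Rearranging proves the lemma. ∎

Now take any $p\ne u$, and let $v=\pi(p)$. Lemmas 3(1) and 4 give $\hat\delta(p,u)>A\hat\delta(v,u)$. Either $v=u$, or

$$\delta(p,u)>A\,\delta(v,u)+(A-1)c=A\,\delta(v,u)+(A+1)\tau'.$$

The target $u$ was arbitrary, so Theorem 1 follows. ∎

**Remark.** The $\alpha$-CNG chooses its parameter separately at each vertex, and the proof accommodates this. Let $\tau=0$, and suppose each $p$ settles its $h$-local pairs with its own parameter $\alpha_p\ge\alpha\ge\alpha_h$. Using $1/\alpha_p$ in the last calculation of Lemma 4 shows that $p$ covers all of $P$ with parameter $\alpha_p-(\alpha_p+1)A^{1-h}$.

## 4 Optimality of the Threshold and the Rate

**Theorem 2.** *Fix $h\ge2$, $\alpha>1$, and $\tau\ge0$.*

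- *(a) If $\alpha\ge\alpha_h$ and $A'>A_h(\alpha)$, some strongly connected, $h$-locally $(\alpha,\tau)$-convergent graph is not $(A',0)$-convergent.*
- *(b) If $\alpha<\alpha_h$, then for every $L\ge1$ there is a strongly connected, $h$-locally $(\alpha,\tau)$-convergent graph on $L+O_{\alpha,h}(1)$ points with the following property. For some entry point and some query $u\in P$, beam search with queue size $L$ never finds $u$.*

*Both examples lie in $\ell_1$. In both, greedy routing from $p$ finds $w$ for every $h$-local pair $(p,w)$.*

It suffices to treat $\tau=0$. The examples are finite and (1) is strict, so enlarging all distances then accommodates any given $\tau$.

We will place points in a tree and assign them levels. Points of level 0 have an edge to every other point. Higher levels have progressively less accurate edges, and an edge lowers the level by at most one. A vertex will then be unable to detect its own inaccuracy, because $h$ hops do not lead anywhere sufficiently better.

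### 4.1 Accuracy Profiles

Informally, $\varphi_k(a)$ below is how close a point of level $k$ can get, in one hop, to a target at distance $a$.

**Lemma 5.** *Let $0<\gamma\le1$, and suppose $F>0$ on $[0,\gamma]$. There exist $\theta'\in(0,\theta)$, an integer $K\ge h$, a constant $C$, and functions $\varphi_k:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ for $k\le K$, with $\varphi_k=0$ for $k\le0$, such that the following hold. Here $\psi_k=\varphi_{k-h+1}\circ\cdots\circ\varphi_{k-1}\circ\varphi_k$.*

1. *$\varphi_{k-1}\le\varphi_k$, $\ \varphi_k(a)\le\max\{0,a-1\}$, and $\varphi_k(a+1)-\varphi_k(a)\in\{0,1\}$.*
2. *$\varphi_k(a)-(1+\theta')\psi_k(a)\le\theta'a$.*
3. *$\varphi_K(a)\ge\gamma a-C$ and $\psi_K(a)\ge(\gamma^h-\theta/4)a-C$.*

*Proof.* By compactness, we can choose $\theta'\in(0,\theta)$ so that

$$\kappa=\min_{0\le x\le\gamma}\big(\theta'+(1+\theta')x^h-x\big)>0.$$

Taking $x=0$ shows that $\kappa\le\theta'$. Choose $K\ge4h^2/\kappa$, and put $\gamma_k=\gamma\max\{k,0\}/K$. For $k=1,\dots,K$, define

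$$E_k=\sum_{j=1}^{k-1}(C_j+1),\qquad C_k=1+\lceil4E_k/\kappa\rceil,$$

$$\varphi_k(a)=\max\{\varphi_{k-1}(a),\ \lfloor\gamma_ka\rfloor-C_k\}.$$

Part 1 follows by induction, as do the bounds $\gamma_ka-C_k-1\le\varphi_k(a)\le\gamma_ka$. Composing the lower bounds gives

$$\psi_k(a)\ge\gamma_{k-1}\cdots\gamma_{k-h+1}\,\varphi_k(a)-E_k\ge(\gamma_k^{h-1}-\kappa/4)\,\varphi_k(a)-E_k. \tag{5}$$

The last step uses $\sum_{i<h}|\gamma_k-\gamma_{k-i}|\le h^2/K\le\kappa/4$. Part 3 follows by setting $k=K$.

We prove part 2 by induction on $k$. It is clear for $k\le0$. If $\varphi_k(a)=\varphi_{k-1}(a)$, it follows from the case $k-1$, because $\psi_k\ge\psi_{k-1}$. Otherwise $a>C_k$, so $E_k\le\kappa a/4$. Using (5), $1+\theta'\le2$, and $\varphi_k(a)\le a$, we obtain

$$\varphi_k(a)-(1+\theta')\psi_k(a)\le\varphi_k(a)\big(1-(1+\theta')\gamma_k^{h-1}\big)+\kappa a.$$

The first term on the right is at most $a\max\{0,\ \gamma_k-(1+\theta')\gamma_k^h\}\le(\theta'-\kappa)a$. This proves part 2. ∎

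### 4.2 The Hard Graph

Fix $\gamma$ and the objects supplied by Lemma 5.

**Locations.** Let $T$ be the complete $(K+1)$-ary tree of depth $R$, with root $o$ and unit-length edges. We choose $R$ later. Write $\delta_T$ for the tree metric, and define

$$r(y,z)=\min\{\delta_T(y,z),\ R-\mathrm{depth}(z)\}.$$

For fixed $y$, this function is 1-Lipschitz in $z$. It equals $\delta_T(y,z)$ when $z$ is an ancestor of $y$. Every node counts as its own ancestor and descendant.

**Labels.** A *letter* is a set of at most $K$ nodes of $T$. A *label* is a word of $2K$ letters. If a letter $X$ occurs $t>K$ times in a label, then the label has *tag* $X$ and *level* $\min\{t-K,\ K-|X|\}$. All other labels have level 0.

Fix $0<\sigma<\theta-\theta'$. For two labels that first differ at position $i\ge1$, let their distance $\rho$ be $\sigma(2\alpha)^{-i}$. This is an ultrametric bounded by $\sigma$.

**Points.** The dataset consists of all pairs $p=(y_p,\omega_p)$ of a node and a label, with

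$$\delta(p,w)=\delta_T(y_p,y_w)+\rho(\omega_p,\omega_w).$$

Tree metrics and finite ultrametrics embed isometrically in $\ell_1$, so this metric does too.

A point inherits the level of its label. If $p$ has level $k\ge1$ and tag $X$, let $Z(p)=X\cup\{y_p\}$. Then $|Z(p)|\le K-k+1$. Let $S(p)$ be the subtree formed by all ancestors of nodes in $Z(p)$.

**Edges.** A point of level 0 has an edge to every other point. A point $p$ of level $k\ge1$ has an edge to $v\ne p$ exactly when:

- (E1) the level of $v$ is at least $k-1$;
- (E2) either $v$ has level 0, or $Z(v)\supseteq Z(p)$;
- (E3) $r(y_v,z)\ge\varphi_k(r(y_p,z))$ for every $z\in S(p)$.

Call the resulting graph $G$.

### 4.3 Theoretical Analysis

We first limit what a vertex can reach in $h$ hops.

**Lemma 6.** *Let $p$ have level $k\ge1$, and let $z\in S(p)$. If a walk of at most $h$ edges leads from $p$ to $w$, then $r(y_w,z)\ge\psi_k(r(y_p,z))$.*

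*Proof.* If $k<h$, then $\psi_k=0$. Otherwise, let the walk be $x_0,\dots,x_j$. For $i<j$, conditions (E1) and (E2) show inductively that $x_i$ has level at least $k-i\ge1$ and that $z\in S(x_i)$. By (E3) and Lemma 5(1),

$$r(y_{x_{i+1}},z)\ge\varphi_{k-i}(r(y_{x_i},z)).$$

Compose these inequalities. If $j<h$, applying the remaining functions only decreases the lower bound. ∎

**Lemma 7.** *For all distinct $p,w$, some out-neighbor of $p$ is strictly closer to $w$ than $p$ is. If $(p,w)$ is $h$-local, it is covered.*

*Proof.* Both claims are immediate at level 0. Suppose $p$ has level $k\ge1$.

**Case 1: $y_w=y_p$.** Obtain $v$ from $p$ by correcting the first letter at which $\omega_p$ differs from $\omega_w$. The level drops by at most one. The old tag still occurs at least $K$ times, so no other letter can become the tag. Thus (E1) and (E2) hold. Condition (E3) holds because $\varphi_k(a)\le a$. Hence $v\in N^+(p)$, and $\delta(v,w)\le\delta(p,w)/(2\alpha)$.

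**Case 2: $y_w\ne y_p$.** Let $z$ be the deepest ancestor of $y_w$ in $S(p)$. Put

$$a=r(y_p,z),\qquad b=\delta_T(y_w,z)=r(y_w,z),\qquad B=\varphi_k(a).$$

The tree path from $y_p$ to $y_w$ passes through $z$, so

$$\delta_T(y_p,y_w)\ge\max\{1,\ a+b\}. \tag{6}$$

If $b\ge B$, let $y=y_w$. Otherwise, choose a descendant $y$ of $y_w$ at distance $B$ from $z$, such that $z$ is still the deepest ancestor of $y$ in $S(p)$. There is enough depth for this, because $B\le a\le R-\mathrm{depth}(z)$. If $b\ge1$, every descendant at that distance works. If $b=0$, descend through a child of $z$ outside $S(p)$. Such a child exists because $z$ has $K+1$ children and $|Z(p)|\le K$.

Let $v$ be the point at location $y$ whose label repeats the letter $Z(p)$. Its level is $K-|Z(p)|\ge k-1$, so (E1) and (E2) hold. For each $z'\in S(p)$, the path from $y$ to $z'$ passes through $z$. The Lipschitz bounds on $\varphi_k$ and $r$ give

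$$\delta_T(y,z')\ge B+\delta_T(z,z')\ge\varphi_k(r(y_p,z')).$$

We also have $R-\mathrm{depth}(z')\ge r(y_p,z')\ge\varphi_k(r(y_p,z'))$. This proves (E3).

By construction, $\delta_T(y,y_w)=\max\{0,B-b\}$. By (6) and Lemma 5(1), this is at most $\delta_T(y_p,y_w)-1$. Since $\sigma<1$, the point $v$ is strictly closer to $w$ than $p$ is. In particular $v\ne p$, and so $v\in N^+(p)$.

Finally, suppose $(p,w)$ is $h$-local. Lemma 6 gives $b\ge\psi_k(a)$, and Lemma 5(2) then gives $B-b\le\theta'(a+b)$. By (6),

$$\delta(v,w)\le\theta'\delta_T(y_p,y_w)+\sigma<\theta\,\delta_T(y_p,y_w)\le\theta\,\delta(p,w).\qquad∎$$

By Lemma 7, greedy routing in $G$ finds every data point from every entry point. Hence $G$ is strongly connected and $h$-locally $(\alpha,0)$-convergent.

Let $u$ be a point of level 0 located at $o$. Let $W$ be the set of points located at leaves whose labels repeat the empty letter. These points have level $K$. Note that $r(y,o)=\mathrm{depth}(y)$.

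**Proof of Theorem 2(a).** Choose $\gamma$ with $1/A'<\gamma<1/A_h(\alpha)$, so that Lemma 5 applies. Take $p\in W$. By (E3) with $z=o$, every out-neighbor $v$ of $p$ has

$$\delta(v,u)\ge\varphi_K(R)\ge\gamma R-C.$$

On the other hand, $\delta(p,u)\le R+1$. For large $R$, the pair $(p,u)$ is not covered with parameter $A'$. ∎

**Proof of Theorem 2(b).** Now Lemma 5 applies with $\gamma=1$. Add points $s_1,\dots,s_L$ next to $u$, along one new coordinate. For a sufficiently small $\xi>0$ and every old point $x$, their distances are

$$\delta(s_i,x)=i\xi+\delta(u,x),\qquad \delta(s_i,s_j)=|i-j|\,\xi.$$

Add edges from $u$ to every $s_i$, between all the $s_i$ in both directions, and from every $s_i$ to every point of $W$. The graph remains strongly connected.

Run beam search for $u$ from $s_1$. After the first expansion, its queue is $\{s_1,\dots,s_L\}$. Every other out-neighbor of these points lies in $W$ and is farther from $u$. The queue never changes again, so $u$ is missed.

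It remains to check that every $h$-local pair is covered and is found by greedy routing. Pairs $(s_i,s_j)$ and $(u,s_i)$ are edges. Three kinds of pairs remain.

- *Two old points.* A walk through the new points can be shortened by an edge from $u$ to $W$. So the pair is $h$-local in $G$, and it is covered. Among old points, only $u$ has gained edges, and $u$ has a direct edge to every old target. Thus greedy routing still succeeds.

- *An old point $p\ne u$ and a target $s_i$.* The walk passes through $u$, so $(p,u)$ is covered by the previous case. Hence some $v\in N^+(p)$ has $\delta(p,u)>\alpha\delta(v,u)$. For small $\xi$, the inequality persists with $s_i$ in place of $u$. Greedy routing reaches $u$ and then $s_i$.

- *A point $s_i$ and an old target $w$.* After its last new point, the walk enters $W$ and stays in $G$. Lemmas 6 and 5(3) show that $b=\mathrm{depth}(y_w)\ge(1-\theta/4)R-C$. Take $v\in W$ located below $y_w$. For large $R$,
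 $$\delta(v,w)\le R-b+\sigma<\theta b\le\theta\,\delta(s_i,w).$$
 So the pair is covered. Every new point is at distance at least $b$ from $w$. Greedy routing therefore moves into $W$ and then finds $w$.

The choice of $R$ depends only on $\alpha$ and $h$, which gives the claimed number of points. ∎

### 4.4 Discussions

**Euclidean space.** The square root of a finite $\ell_1$ metric is Euclidean [20]. Taking square roots preserves all distance comparisons, and it turns parameter $\alpha^2$ into $\alpha$ when $\tau=0$. Theorem 2(b) therefore holds in Euclidean space of sufficiently high dimension for every $\alpha<\sqrt{\alpha_h}$. The Euclidean threshold thus lies between $\sqrt{\alpha_h}$ and $\alpha_h$. By Section 2.1, the radius needed for $\alpha=1+\eta$ is $\Theta(\eta^{-1}\log\eta^{-1})$ in Euclidean space as well.

**Covering alone is insufficient.** The descending path in Definition 2 cannot be omitted, for any $\alpha$ and $h$. Take $\tau=0$ and $P=\{0,1\}^{h+1}$. Words that first differ at position $i$ are at distance $(2\alpha)^{h+1-i}$. Give each word $h$ edges, each flipping one of its first $h$ bits. Then, for $b\in\{0,1\}$, redirect the first-bit edge of $0^hb$ to $1^h\bar b$.

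This graph is strongly connected, and it covers every pair that differs within the first $h$ bits. A walk from $xb$ to $x\bar b$ must clear all ones of $x$, use a redirected edge, and then clear the other positions. That takes at least $h+1$ hops. Thus every $h$-local pair is covered. Nevertheless, greedy routing from $xb$ for the query $x\bar b$ cannot move.

## 5 Local Construction with Global Guarantees

Fix $h\ge2$ and $\alpha\ge\alpha_h$. Let $A$ and $\tau'$ be as in Theorem 1, let $D$ be as in Lemma 2, and put $H=1+\lfloor\log_\alpha\Delta\rfloor$. A *seed* is any connected undirected graph on $P$. It may be an approximate nearest neighbor graph that has been made connected, or simply a path in arbitrary order.

### 5.1 Iterated Pruning

The pruning procedure of [1] scans the candidates of $p$ by increasing distance from $p$. It keeps a candidate unless an earlier kept point satisfies (1). We fix a rule for breaking ties.

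Give each vertex an *inbox* that initially holds its seed neighbors, and start with no edges. An *activation* of $p$ has three steps.

1. Take as candidates the points in the inbox of $p$ and all other points within $h$ hops of $p$. Empty the inbox.
2. Replace $N^+(p)$ by the output of the pruning procedure.
3. Put each rejected candidate in the inbox of a kept point that prunes it.

Step 3 is the forwarding operation of Ono and Matsui [7], applied to rule (1).

**Theorem 3.** *For every seed and every schedule that activates each vertex infinitely often, the graph changes only finitely many times. The final graph is $(A,\tau')$-convergent and has maximum out-degree at most $D$.*

*Proof.* Consider an activation that changes $N^+(p)$. Let $w$ be the first point, in scanning order, on which the old and new sets differ. Suppose $w$ belongs only to the old set. It was a candidate, so an earlier member of the new set prunes it. That member also belongs to the old set. This is impossible, because the old set was itself an output of pruning.

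Thus each change increases the characteristic vector of $N^+(p)$ lexicographically, and the graph stabilizes.

After stabilization, a candidate $w$ of $p$ is either an out-neighbor of $p$ or is forwarded to an out-neighbor that prunes it. The same happens at the recipient's next activation. The distance to $w$ decreases each time, so the process traces a path that settles $(p,w)$. Hence all $h$-local pairs and all inbox pairs are settled.

Regard an entry $w$ in the inbox of $p$ as an additional arc $(p,w)$. The union of edges and inbox arcs is initially strongly connected. It stays so, because an arc $(p,w)$ is removed only in favor of $(p,v)$ and $(v,w)$. After stabilization, each inbox arc can be replaced by a path of edges. The final graph is therefore strongly connected. Apply Theorem 1 and Lemma 2. ∎

This argument does not give a useful bound on the number of activations. We next obtain a time bound by never evicting an edge.

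### 5.2 Efficient Graph Construction

**Algorithm 1: link$(p,w)$**, for $p\ne w$

1. Set $x\leftarrow p$.
2. While $w\notin N^+(x)$:
   - if some $v\in N^+(x)$ prunes $w$ for $x$, set $x\leftarrow v$;
   - otherwise, insert the edge $(x,w)$, and add to a work list $Q$ every walk of at most $h$ edges that uses this edge.

**Algorithm 2: local-construction**

1. Start with no edges and an empty list $Q$.
2. For every seed edge $\{a,b\}$, call link$(a,b)$ and link$(b,a)$.
3. While $Q$ is nonempty, remove any walk from it. If its first vertex $p$ and last vertex $w$ differ, call link$(p,w)$.

**Theorem 4.** *Given a seed with $m$ edges, Algorithm 2 returns an $(A,\tau')$-convergent graph of maximum out-degree at most $D$. For every processing order, it runs in $O((m+nD^h)DH)$ time.*

*Proof.* An edge $(x,w)$ is inserted only when no existing out-neighbor of $x$ prunes $w$. By Lemma 2, all out-degrees remain at most $D$.

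Each move in link divides the distance to $w$ by more than $\alpha$. A call therefore scans at most $H$ vertices and takes $O(DH)$ time, apart from adding walks to $Q$. The vertices it visits, followed by $w$, form a path that settles $(p,w)$. This path is never destroyed.

After step 2, the graph is strongly connected. Every walk of at most $h$ edges enters $Q$ when the last of its edges is inserted. So all $h$-local pairs are settled at termination, and Theorem 1 applies.

There are $O(nD^h)$ such walks in total. We keep in-neighbor lists as well as out-neighbor lists. The walks through a new edge can then be enumerated in constant time each, by extending the edge backward and forward. The time bound follows. ∎

**Parameter configuration.** To match an $\alpha$-CG with any given parameters $\alpha_0>1$ and $\tau_0$, use

$$h=2,\qquad \alpha=\max\{\alpha_0,3\}+2,\qquad \tau=2\tau_0,$$

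enlarging $\Delta$ by a factor of at most two if necessary. Since $f_2(x)\le x+2$ for $x\ge3$, we get $A\ge\max\{\alpha_0,3\}$. Hence $\tau'\ge\frac{A-1}{A+1}\tau\ge\tau_0$.

The output has the guarantees of Lemma 1 for $(\alpha_0,\tau_0)$, and its out-degree is $O((\alpha_0\tau_0)^d+\alpha_0^d\log\Delta)$. For constant parameters and $m=O(n)$, the construction takes $O(n\log^4\Delta)$ time.

### 5.3 Updates

Let $h=2$. To *merge* two graphs, call link in both directions between one vertex of each, and then process $Q$ until it is empty. An *insertion* is a merge with a single point.

To support deletions, store with each two-edge walk the path found by its call to link. A point $x$ *touches* the walk if it lies on the walk or on the stored path. To *delete* $x$, first remove it and its edges. Then call link on the endpoints of every touched walk whose endpoints are distinct and different from $x$. Store the new path if the walk still exists, discard the records of destroyed walks, and process $Q$.

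**Theorem 5.** *Start with no points and perform $N$ operations. Assume that every intermediate dataset has doubling dimension at most $d$ and distances in $[1,\Delta]$. After each operation, every graph is $(A,\tau')$-convergent and has maximum out-degree at most $D$.*

*Arbitrary insertions and merges take $O(ND^3H)$ time in total. If there are also deletions, each choosing a uniformly random point of its graph independently of the past, the expected total time is $O(ND^3H^2)$.*

*Proof.* Removing edges preserves the hypothesis of Lemma 2. A merge creates paths in both directions between the two graphs. When $x$ is deleted, every walk $a\to x\to b$ with $a\ne b$ is replaced by a path from $a$ to $b$. Thus strong connectivity is maintained. Every new walk and every damaged path is processed, so all 2-local pairs are settled after the operation. Theorem 1 gives correctness.

Without deletions, at most $ND^2$ two-edge walks are ever created, and each costs $O(DH)$.

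Now consider a deletion from a graph on $n'$ points. There are at most $n'D^2$ two-edge walks, each touched by at most $H+2$ points. A random point therefore touches $O(D^2H)$ walks in expectation, and it has at most $2D$ incident edges in expectation. The touched walks include all walks destroyed and all walks linked again.

The number of walks ever created equals the number destroyed plus the number left at the end. Hence the expected number of calls to link is $O(ND^2H)$, and each costs $O(DH)$. ∎

Some restriction on deletions is necessary for the time bound. Add a point $u$ far enough from a set of $n$ points. No old point can prune $u$ for another old point, so a convergent graph needs all $n$ edges into $u$. Repeatedly inserting and deleting $u$ then forces $\Omega(n)$ edge changes per operation.

### 5.4 Verification

**Theorem 6.** *Let $A_0>1$, $0<\eta\le1$, and $h=1+\lceil\log_{A_0}(3/\eta)\rceil$. For graphs of maximum out-degree $M$ in any metric space, there is a deterministic test that*

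- *accepts every $((1+\eta)A_0,0)$-convergent graph, and*
- *rejects every graph that is not $(A_0,0)$-convergent.*

*It runs in $O(nM^{h+1}(1+\log_{A_0}\Delta))$ time.*

*Proof.* Put $\alpha=(1+\eta)A_0$ and $\tau=0$. Since $A_0^{1-h}\le\eta/3$,

$$f_h(A_0)=A_0\,\frac{1+A_0^{-h}}{1-A_0^{1-h}}\le A_0\,\frac{1+\eta/3}{1-\eta/3}\le\alpha.$$

Thus $\alpha\ge\alpha_h$ and $A_h(\alpha)\ge A_0$.

The test first checks strong connectivity. It then runs link on each of the $O(nM^h)$ local pairs, and rejects if a call would insert an edge. An $(\alpha,0)$-convergent graph passes both checks. A graph that passes both is $(A_0,0)$-convergent by Theorem 1. Each call takes $O(M(1+\log_{A_0}\Delta))$ time. ∎

## 6 Related Work

**PGs with guarantees.** Rule (1), its query guarantee, and the degree argument come from [1, 3]. Near-linear global constructions appear in [8, 9].

The closest analytical work is that of Zhang et al. [12]. They use triangle inequalities to bound the loss in $\alpha$ when a graph that already satisfies the global property is pruned again. Theorem 1 assumes no global property other than connectivity.

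Khanna, Padaki, and Waingarten [11] and Conway et al. [10] construct nearly sparsest graphs using approximate verification by matrix multiplication. Their verifier lists violated pairs and allows dense graphs and non-metric distances, but takes at least quadratic time. Theorem 6 solves the decision problem in near-linear time for bounded-degree graphs in metrics.

**Local constructions.** The operations in Section 5 have well-known precedents. NN-Descent [6] explores neighbors of neighbors. RNN-Descent [7] forwards pruned candidates, and its authors observe that this preserves connectivity. FANNG [14] adds edges where a search fails. FreshDiskANN [15] repairs a deletion by joining the in-neighbors and out-neighbors of the deleted point.

Baron and Darling [13] analyze a range-based variant of NN-Descent on Poisson data. Slivkins [19] studies decentralized overlay construction in growth-constrained metrics. We are not aware of an earlier result that derives the global pruning property from a local condition in arbitrary metrics.

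**Additional directions.** The classical model for Theorem 1 is Delaunay's lemma, which says that a locally Delaunay triangulation is globally Delaunay [21]. Edge forwarding and local checkability are also central to self-stabilizing overlay networks [16, 17, 18]. The labels in Section 4 use the familiar idea of routing by correcting one letter at a time.

## 7 Conclusions

For $\alpha\ge\alpha_h$, connectivity and a condition on $h$-hop neighborhoods imply the global property behind the $\alpha$-CG. In general metrics, both the threshold and the rate $A_h(\alpha)$ are exact. This gives worst-case guarantees for constructing, maintaining, and verifying PGs by local operations.

Three questions remain open. The first is the exact Euclidean threshold, which for $h=2$ lies between $2.19$ and $4.83$. The second is whether a local construction can finish in polylogarithmically many parallel rounds from every seed. The third is which assumptions on the data make two hops sufficient for the smaller values of $\alpha$ used in practice.
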